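# Koopman eigenfunctions on compact sets: exact projection error and the optimal number of eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Korda and Mezić proved that the Koopman eigenfunctions built from a non-recurrent set, with eigenvalues in a lattice, span a dense space of continuous functions on the region swept out in finite time. We replace this statement by an identity valid for every compact set and every set of eigenvalues. The uniform distance from an observable to the span of the eigenfunctions vanishing on the maximal invariant subset equals the largest error made in fitting exponentials to a single trajectory. This gives a necessary and sufficient condition for density.

We then count the eigenfunctions needed for accuracy $e^{-L}$ over an infinite horizon, for analytic observables on compact subsets of the basin of an analytically linearizable attractor. Let $\rho$ be the rational rank of the characteristic exponents. A limit cycle needs $O(L^{2-1/\rho})$ eigenfunctions, a quasiperiodic torus of dimension $d\ge2$ needs $O(L^d)$, and an equilibrium needs at most $(\kappa(1-1/\rho)+o(1))L\log L$, with $\kappa$ explicit. For nondegenerate observables and Diophantine exponents, no linear predictor improves on these orders or on the last constant. For a planar limit cycle the optimal order is $L^{3/2}$.

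## 1 Introduction

An observable that is close to a sum of $N$ Koopman eigenfunctions can be predicted by a linear system of dimension $N$. The accuracy and size of such predictors therefore depend on how well eigenfunctions approximate a given function.

The basic result is due to Korda and Mezić [1, Theorem 2]. Let $X_T$ be the region swept out in time $T$ by a closed non-recurrent set $\Gamma$. Let $\Lambda$ consist of the nonnegative integer combinations of a conjugation-invariant set of numbers, not all imaginary. Then the eigenfunctions with eigenvalues in $\Lambda$ span a dense subspace of $\mathcal C(X_T)$. The proof uses the Stone–Weierstrass theorem and gives no rate. That paper raises the question of the best choice of eigenvalues and leaves recurrent dynamics for future work.

We strengthen the theorem in two ways.

First, Theorem 1 computes the projection error exactly, with no non-recurrent set and no assumption on $\Lambda$. The domain may contain equilibria, cycles or chaotic sets, provided that we use eigenfunctions vanishing on its maximal invariant subset. This proviso is automatic on $X_T$, and for all eigenvalues off the imaginary axis. Corollary 1 then characterizes the sets $\Lambda$ that give density.

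Second, Theorem 2 determines how many eigenfunctions are needed in the basin of an analytically linearizable equilibrium, limit cycle or torus of an analytic system. Its upper bounds hold for all analytic observables, and their exponents do not grow with the number of transversal directions beyond $L^2$ for a cycle and $L\log L$ for an equilibrium. Its lower bounds need a nondegeneracy condition on the observable and, for equilibria and cycles, a Diophantine condition. They apply to all linear predictors, even those with Jordan blocks or discontinuous liftings.

Eigenfunctions along trajectory segments go back to the open eigenfunctions of Mezić [2]. Bollt [3] selects them by least squares, and Bevanda et al. [4] build kernels from them; both keep a non-recurrent domain. Kvalheim and Arathoon [5] characterize exact linear embeddings of compact invariant sets and basins, and Liu, Ozay and Sontag [6] give obstructions coming from multiple limit sets. These results do not quantify the approximation of an observable. Principal eigenfunctions of equilibria and cycles are treated in [7]. Error bounds for Carleman linearization [8, 9] decay exponentially in the truncation degree $m$ under suitable hypotheses, but the predictor then has dimension of order $m^n$ for $n$ states. We know of no earlier exact formula for this projection error, or matching upper and lower bounds for the number of eigenfunctions.

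Several tools are borrowed. The patching in Theorem 1 follows the localization idea of the Bishop–Machado theorem [10]. Lemma 1 is in the spirit of the Lyapunov functions of Wilson and Yorke [11]. Green potentials are used as in the Zolotarev problem [12]. The fact that a discrete set becomes cheaper to approximate on once it is saturated with nodes comes from [13, 14].

**Notation.** $\mathcal C(K)$ is the space of continuous complex functions on $K$ with the supremum norm. For a closed interval $J$, $\mathcal C_0(J)$ consists of the continuous functions tending to zero at each infinite end of $J$. For $k\in\mathbb Z^n$ we write $|k|=\sum|k_j|$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Koopman operator

Consider $\dot x=f(x)$ near a compact set $K\subset\mathbb R^n$, with $f$ locally Lipschitz. After changing $f$ away from $K$, we may assume that it generates a complete flow $S_t$. The Koopman operator is $h\mapsto h\circ S_t$.

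For $x\in K$, let $J_x$ be the largest interval containing $0$ on which $S_tx\in K$. The set $\{S_tx:t\in J_x\}$ is the *segment* of $x$. Put
$$K^+=\{x:\sup J_x=\infty\},\qquad K^-=\{x:\inf J_x=-\infty\},\qquad I=K^+\cap K^-.$$
These sets are compact unions of segments, and $I$ is the maximal invariant subset of $K$. At an infinite end of $J_x$, the point $S_tx$ approaches $I$.

**Eigenfunctions.** An eigenfunction on $K$ with eigenvalue $\lambda$ is a function $\phi\in\mathcal C(K)$ such that
$$\phi(S_tx)=e^{\lambda t}\phi(x),\qquad x\in K,\ t\in J_x .$$
We allow $\phi=0$. For $\Lambda\subset\mathbb C$, let $V_\Lambda$ be the span of the eigenfunctions with eigenvalue in $\Lambda$ that vanish on $I$. If $\operatorname{Re}\lambda\neq0$, boundedness forces this vanishing. If $\Lambda$ has $N$ elements, each member of $V_\Lambda$ is a sum of $N$ eigenfunctions.

**Linear predictors.** Let $K$ be forward invariant and $h\in\mathcal C(K)$. A linear predictor of dimension $N$ and accuracy $\varepsilon$ consists of $A\in\mathbb C^{N\times N}$, $v\in\mathbb C^N$ and an arbitrary map $\psi:K\to\mathbb C^N$ such that
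$$|h(S_tx)-v^\top e^{At}\psi(x)|\le\varepsilon,\qquad x\in K,\ t\ge0 .$$
Let $N_{\rm lin}(\varepsilon)$ be the least such dimension. Let $N(\varepsilon)$ be the least number of eigenfunctions whose sum is within $\varepsilon$ of $h$ on $K$. Taking $A$ diagonal shows that $N_{\rm lin}(\varepsilon)\le N(\varepsilon)$.

## 3 Compact sets and eigenfunctions

The construction in [1] uses the time elapsed since a trajectory left $\Gamma$ and the point at which it left. Every compact set has a substitute for these two functions.

**Lemma 1.** *There are continuous maps $\tau:K\setminus K^-\to(0,\infty)$ and $b:K\setminus K^-\to\mathbb R^n$ such that:*

1. *$\tau(S_tx)=\tau(x)+t$ for $t\in J_x$;*
2. *$b(x)=b(y)$ if and only if $x$ and $y$ lie on the same segment;*
3. *each set $\{\tau\le T\}$ is compact.*

**Proof.** For $x\in K$ and $s\ge0$ define
$$F(x,s)=\int_0^s e^{s-u}\operatorname{dist}(S_{-u}x,K)\,du .$$
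This function is continuous, and $F(x,\cdot)\equiv0$ exactly when $x\in K^-$. Since $\partial_sF\ge F$, every other $x$ has a unique $\tau(x)$ with $F(x,\tau(x))=1$. The set $\{\tau\le T\}=\{F(\cdot,T)\ge1\}$ is compact and $\{\tau<T\}=\{F(\cdot,T)>1\}$ is open in $K$. This proves continuity and property 3.

For $0\le t\in J_x$ we have $F(S_tx,s+t)=F(x,s)$, which gives property 1. Hence $b(x)=S_{-\tau(x)}x$ is constant on segments.

Conversely, suppose that $b(x)=b(y)=p$ and $\tau(x)\le\tau(y)$. The integral $\int_0^s e^u\operatorname{dist}(S_up,K)\,du$ equals $1$ at both $s=\tau(x)$ and $s=\tau(y)$. So $S_up\in K$ between these times, and $y$ lies on the segment of $x$. $\square$

Let $\operatorname{Re}\lambda<0$ and let $g$ be bounded and continuous on $\mathbb R^n$. By Lemma 1,
$$e^{\lambda\tau(x)}g(b(x)),\quad\text{extended by zero on }K^-,\tag{1}$$
is an eigenfunction on $K$. Reversing time gives a function $\tilde\tau$ on $K\setminus K^+$ with $\tilde\tau(S_tx)=\tilde\tau(x)-t$, and eigenfunctions with $\operatorname{Re}\lambda>0$ that vanish on $K^+$.

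### 3.1 Span of the eigenfunctions

Let $E_\Lambda(J)$ be the span of those exponentials $e^{\lambda t}$, $\lambda\in\Lambda$, that belong to $\mathcal C_0(J)$. In particular $E_\Lambda(\mathbb R)=\{0\}$. The error of the best fit along one segment is
$$e_\Lambda(h,x)=\inf_{q\in E_\Lambda(J_x)}\ \sup_{t\in J_x}|h(S_tx)-q(t)| .$$

**Theorem 1.** *For every compact $K$, every $\Lambda\subset\mathbb C$ and every $h\in\mathcal C(K)$,*
$$\operatorname{dist}(h,V_\Lambda)=\sup_{x\in K}e_\Lambda(h,x).$$

**Proof.** If $\phi\in V_\Lambda$, then $t\mapsto\phi(S_tx)$ belongs to $E_\Lambda(J_x)$. This gives the inequality $\ge$, and shows that subtracting $\phi$ from $h$ does not change $e_\Lambda(h,x)$. For the converse, fix $r>\sup_xe_\Lambda(h,x)$. Then $|h|<r$ on $I$.

**Step 1: trapped segments.** The set $B_0=\{x\in K^+:|h(x)|\ge r\}$ is compact and disjoint from $K^-$. For each $p\in b(B_0)$, choose a combination $q_p$ of decaying exponentials from $\Lambda$ such that $|h-q_p\circ\tau|<r$ on the segment $b^{-1}(p)$. Extend $q_p\circ\tau$ by zero on $K^-$. Then
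$$B_p=\{x\in K^+:|h(x)-q_p(\tau(x))|\ge r\}$$
is compact and disjoint from $K^-$, and $p\notin b(B_p)$.

Finitely many of the open sets $\mathbb R^n\setminus b(B_p)$ cover $b(B_0)$. Together with $\mathbb R^n\setminus b(B_0)$, to which we attach the zero function, they cover $\mathbb R^n$. Let $(\chi_j)$ be a subordinate partition of unity and $q_j$ the attached functions. By (1),
$$\phi_-=\sum_j(\chi_j\circ b)(q_j\circ\tau)$$
belongs to $V_\Lambda$ and vanishes on $K^-$. At a point of $K^+\setminus I$, the difference $h-\phi_-$ is a convex combination of numbers of modulus less than $r$. Thus $|h-\phi_-|<r$ on $K^+$.

Reversing time gives $\phi_+\in V_\Lambda$ that vanishes on $K^+$ and satisfies $|h-\phi_+|<r$ on $K^-$. Therefore $h_1=h-\phi_--\phi_+$ satisfies $|h_1|<r$ on $K^+\cup K^-$.

**Step 2: finite segments.** On $K_0=K\setminus(K^+\cup K^-)$, put $\Pi=(b,\tau+\tilde\tau)$. Its nonempty fibers are the segments in $K_0$. By Lemma 1 the map $\Pi:K_0\to\mathbb R^{n+1}$ is proper, hence closed.

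The set $B=\{|h_1|\ge r\}$ is a compact subset of $K_0$. For $p\in\Pi(B)$ choose a combination $q_p$ of exponentials from $\Lambda$ with $|h_1-q_p\circ\tau|<r$ on $\Pi^{-1}(p)$. Since $\Pi$ is closed, this inequality holds on $\Pi^{-1}(W_p)$ for some open $W_p\ni p$.

Choose finitely many continuous $\chi_j\ge0$, compactly supported in sets $W_{p_j}$, with $\sum\chi_j\le1$ everywhere and $\sum\chi_j=1$ on $\Pi(B)$. The function $\phi_0=\sum_j(\chi_j\circ\Pi)(q_{p_j}\circ\tau)$ has compact support in $K_0$, so its extension by zero lies in $V_\Lambda$. On $K_0$,
$$h_1-\phi_0=\sum_j(\chi_j\circ\Pi)(h_1-q_{p_j}\circ\tau)+\Big(1-\sum_j\chi_j\circ\Pi\Big)h_1$$
has modulus less than $r$. Hence $|h-\phi_--\phi_+-\phi_0|<r$ on $K$. $\square$

**Remark 1.** The distance from $h$ to the span of *all* eigenfunctions with eigenvalue in $\Lambda$ is therefore $\inf_u\sup_xe_\Lambda(h-u,x)$. Here $u$ ranges over the span of those with imaginary eigenvalue.

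To state conditions for density, put
$$\Sigma_\pm(\Lambda)=\sum_{\lambda\in\Lambda,\ \pm\operatorname{Re}\lambda>0}\frac{|\operatorname{Re}\lambda|}{1+|\lambda|^2}.$$

**Corollary 1.**

1. *$V_\Lambda$ is dense in $\{h\in\mathcal C(K):h|_I=0\}$ if and only if $E_\Lambda(J_x)$ is dense in $\mathcal C_0(J_x)$ for every $x\in K\setminus I$.*
2. *If $I=\emptyset$ and $T$ is the duration of the longest segment, then $V_\Lambda$ is dense in $\mathcal C(K)$ if and only if the functions $e^{\lambda t}$, $\lambda\in\Lambda$, are complete in $\mathcal C([0,T])$.*
3. *If $\Sigma_-=\infty$, the closure of $V_\Lambda$ contains every $h$ vanishing on $K^-$. The same holds with $\Sigma_+$ and $K^+$. If both sums diverge, the closure is $\{h:h|_I=0\}$.*

**Proof.** Sufficiency in part 1 follows from Theorem 1. For necessity, suppose by symmetry that $x\notin K^-$, and extend a given $w\in\mathcal C_0(J_x)$ to $\mathcal C_0(\mathbb R)$. The function $h=w(\tau-\tau(x))$, extended by zero on $K^-$, is continuous and satisfies $h(S_tx)=w(t)$. Approximating $h$ approximates $w$.

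If $I=\emptyset$, all segments are finite. Their duration is upper semicontinuous and so has a maximum. This gives part 2.

For part 3, let a finite measure $m$ on $[0,\infty)$ annihilate $E_\Lambda([0,\infty))$. The function $\int e^{\lambda t}dm(t)$ is bounded and holomorphic for $\operatorname{Re}\lambda<0$, and its zeros violate the Blaschke condition. Thus $m=0$. So $E_\Lambda(J)$ is dense in $\mathcal C_0(J)$ whenever $J$ is bounded below. Theorem 1 and time reversal finish the proof. $\square$

**Non-recurrent sets.** The hypotheses of [1, Theorem 2] include a countable family $G$ with uniformly dense span in $\mathcal C(\Gamma)$, which forces the closed set $\Gamma$ to be compact. Non-recurrence then makes $(x,t)\mapsto S_tx$ a homeomorphism from $\Gamma\times[0,T]$ onto $X_T$. A segment cannot continue past $t=0$ or $t=T$, since its endpoint would then have two preimages. So all segments have duration $T$, and the eigenfunctions on $X_T$ are exactly the functions $S_tx\mapsto e^{\lambda t}g(x)$ of [1]. They depend linearly and continuously on $g$, so we may restrict $g$ to $G$.

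A lattice contains all positive multiples of a number off the imaginary axis, and part 3 recovers the theorem of [1]. Much less is needed: the negatives of the primes suffice. Purely imaginary eigenvalues may also suffice. For $\Lambda=i\Omega$ with $\Omega\subset\mathbb R$ of Beurling–Malliavin density $D$, part 2 and [15] give density when $T<2\pi D$ and exclude it when $T>2\pi D$.

## 4 Optimal number of eigenfunctions

We now let the eigenvalues vary and take the horizon to be infinite.

**Assumption 1.** The field $f$ and the observable $h$ are real analytic near $K$. The set $K$ is forward invariant and contains $I$ in its interior, so that $I$ is an attractor. For some $0\le d<n$, there is a biholomorphism $z$ from a complex neighborhood of $I$ onto a neighborhood of
$$z(I)=\{|z_1|=\dots=|z_d|=1,\ z_{d+1}=\dots=z_n=0\}$$
such that $z_j(S_tx)=e^{-\mu_jt}z_j(x)$ for real $x$ near $I$ and $t\ge0$. The numbers $\mu_1,\dots,\mu_d$ are imaginary and rationally independent, and $\operatorname{Re}\mu_j>0$ for $j>d$.

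The cases $d=0$, $d=1$ and $d\ge2$ are an equilibrium, a limit cycle and a quasiperiodic torus. For $d\le1$, Poincaré's linearization theorem [16] provides $z$ when the attractor is exponentially stable and the linear part of the field, or of the return map, is diagonalizable and nonresonant. Every compact subset of the basin lies in some admissible $K$.

The flow extends each $z_j$ to an analytic eigenfunction near $K$, and $|z_j|=1$ on $K$ for $j\le d$. Near $I$ we expand
$$h=\sum_\alpha c_\alpha z^\alpha,\qquad\alpha\in\mathbb Z^d\times\mathbb N_0^{n-d}.$$
Write $\alpha'=(\alpha_{d+1},\dots,\alpha_n)$. Cauchy's estimates give
$$|c_\alpha z(x)^\alpha|\le C^{1+|\alpha'|}e^{-c|\alpha|},\qquad x\in K.\tag{2}$$
Let $\mathcal L$ be the set of all values $\alpha\cdot\mu$, and let $\rho$ be the dimension of the span of $\mu_1,\dots,\mu_n$ over $\mathbb Q$. For $d=1$ we always have $\rho\ge2$. For $d=0$ put
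$$\theta=\max_j|\arg\mu_j|,\qquad\kappa=\frac{2}{\pi(\pi-2\theta)} .$$

Call $\mu$ *Diophantine* if there is $\nu$ such that $|k\cdot\mu|\ge c|k|^{-\nu}$ whenever $k\in\mathbb Z^n$ and $k\cdot\mu\ne0$. Call $h$ *nondegenerate* if all but finitely many $\sigma\in\mathcal L$ can be written as $\alpha\cdot\mu$ with
$$|c_\alpha|\ge\exp\big(-C|\alpha|-C|\alpha'|\log(1+|\alpha'|)\big).\tag{3}$$

**Theorem 2.** *Under Assumption 1, as $L=\log(1/\varepsilon)\to\infty$,*
$$N(\varepsilon)\le\begin{cases}\big(\kappa(1-1/\rho)+o(1)\big)L\log L,&d=0,\\[2pt] C\,L^{2-1/\rho},&d=1,\\[2pt] C\,L^{d},&d\ge2.\end{cases}$$
*Suppose in addition that $h$ is nondegenerate and, if $d\le1$, that $\mu$ is Diophantine. Then $N_{\rm lin}(\varepsilon)$ is bounded below by the same expressions, with a constant $c>0$ in place of $C$.*

**Remark 2 (Nondegeneracy is typical).** Given any analytic $h$, add to it $\sum_\alpha\xi_\alpha e^{-|\alpha|}z^\alpha/\alpha'!$, with the $\xi_\alpha$ independent and uniform in a disc of radius $r$ about zero. The sum is analytic near $K$. Its coefficient of index $\alpha$ has modulus less than $re^{-2|\alpha|}/\alpha'!$ with probability at most $e^{-2|\alpha|}$. By the Borel–Cantelli lemma, the perturbed observable is almost surely nondegenerate.

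### 4.1 Approximation by exponentials

The Green function of the right half-plane is
$$\mathcal G(s,\zeta)=\log\left|\frac{s+\bar\zeta}{s-\zeta}\right|=\frac12\log\Big(1+\frac{4\operatorname{Re}s\operatorname{Re}\zeta}{|s-\zeta|^2}\Big).$$
It is symmetric and satisfies
$$\mathcal G(s,\zeta)\le\log\big(1+2\operatorname{Re}s/|s-\zeta|\big).\tag{4}$$
For a finite list $Z=(\zeta_j)$ in this half-plane, put $U_Z(s)=\sum_j\mathcal G(s,\zeta_j)$. Let $Y_Z$ be the span of the functions $t^ke^{-\zeta t}$ on $[0,\infty)$, with $k$ less than the multiplicity of $\zeta$ in $Z$.

**Lemma 2.** *For $\operatorname{Re}\sigma>0$,*
$$\operatorname{dist}_{L^2}(e^{-\sigma t},Y_Z)=(2\operatorname{Re}\sigma)^{-1/2}e^{-U_Z(\sigma)}.\tag{5}$$
*If the $\zeta_j$ are distinct, then also*
$$\operatorname{dist}_{L^\infty}(e^{-\sigma t},Y_Z)\le e^{-U_Z(\sigma)}\Big(1+\sum_j\sqrt{\operatorname{Re}\zeta_j/\operatorname{Re}\sigma}\Big).\tag{6}$$

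**Proof.** Let $D(s)=\prod_j(s-\bar\zeta_j)/(s+\zeta_j)$. The Laplace transform maps $Y_Z$ onto $H^2\ominus DH^2$, where $H^2$ is the Hardy space of the half-plane. It maps $e^{-\sigma t}$ to the reproducing kernel at $\bar\sigma$. Since $|D(\bar\sigma)|=e^{-U_Z(\sigma)}$, this gives the classical formula (5).

For (6), assume $\sigma\notin Z$. By partial fractions, $D(s)/(D(-\sigma)(s+\sigma))$ is the transform of $e^{-\sigma t}-y$ for some $y\in Y_Z$. Each factor of $D$ equals $1-2\operatorname{Re}\zeta_j/(s+\zeta_j)$ and has modulus one on the imaginary axis. Telescoping shows that $D-1$ is the transform of a function $g$ with $\|g\|_2\le\sum_j\sqrt{2\operatorname{Re}\zeta_j}$. Thus
$$e^{-\sigma t}-y=\big(e^{-\sigma t}+g*e^{-\sigma t}\big)/D(-\sigma).$$
Now use $|D(-\sigma)|=e^{U_Z(\sigma)}$ and the Cauchy–Schwarz inequality. $\square$

**Lemma 3.** *Let $0\le\theta<\pi/2$ and $\kappa=2/(\pi(\pi-2\theta))$. For $\operatorname{Re}s>0$,*
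$$\int_0^\infty\big[\mathcal G(s,ue^{i\theta})+\mathcal G(s,ue^{-i\theta})\big]\frac{du}u\le\frac2\kappa,\tag{7}$$
*with equality if $|\arg s|\le\theta$.*

*Moreover, for each $\eta>0$ there is $C_\eta$ with the following property. Given $P\ge C_\eta$ and $0<r_1<r_2$, there is a set $Z$ of at most $(1+\eta)\kappa P(\log(r_2/r_1)+C_\eta)$ points, of modulus at most $C_\eta r_2$, such that $U_Z\ge P$ on $\{r_1\le|s|\le r_2,\ |\arg s|\le\theta\}$.*

**Proof.** With $\varphi=\arg s$ and $|\omega|<\pi/2$,
$$\mathcal G(s,|s|e^{v+i\omega})=\frac12\log\frac{\cosh v+\cos(\varphi+\omega)}{\cosh v-\cos(\varphi-\omega)}.\tag{8}$$
Differentiation in $\beta$ shows that
$$\int_{\mathbb R}\log\frac{\cosh v-\cos\beta}{\cosh v-1}\,dv=\pi^2-(\pi-|\beta|)^2,\qquad|\beta|<2\pi .$$
So the integral of (8) over $v$ is $\frac12[(\pi-|\varphi-\omega|)^2-(\varphi+\omega)^2]$. Adding the cases $\omega=\pm\theta$ gives $\pi(\pi-2\max\{\theta,|\varphi|\})$, which proves the first claim.

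Put $q=(1+\eta)\kappa P/2$. Let $Z$ consist of the points $\exp(j/(2q)+i(-1)^j\theta)$, $j\in\mathbb Z$, with $\log r_1-v_0\le j/(2q)\le\log r_2+v_0$. The function (8) is even in $v$, decreases with $|v|$, and is at most $\log\coth(|v|/2)$. Comparing sums with integrals on each ray gives
$$U_Z(s)\ge q\Big(\frac2\kappa-2\int_{\{|v|<1/q\}\cup\{|v|>v_0\}}\log\coth\frac{|v|}2\,dv\Big)$$
on the stated set. This is at least $P$ once $v_0$ and $P$ are large in terms of $\eta$ and $\theta$. Counting the points finishes the proof. $\square$

The last lemma handles functions that decay quickly. Let $H_\delta=\{\operatorname{Re}t>-\delta,\ |\operatorname{Im}t|<\delta\}$.

**Lemma 4.** *Fix $a,\delta,C_0>0$. For large $L$ and $1\le R\le L$, there is a set $\Lambda$ of at most $CL^2/R$ points in the open left half-plane with the following property. Every holomorphic $w$ on $H_\delta$ with $|w(t)|\le e^{C_0R-aR\operatorname{Re}t}$ is within $e^{-2L}$ of $E_\Lambda([0,\infty))$, uniformly on $[0,\infty)$.*

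**Proof.** Put $k=\lceil(C_0+3)L\rceil$, $T=k/(aR)$ and $u(t)=e^{aRt}w(t)$. Then $|u|\le e^{C_0L}$ on $H_\delta$.

Convolve the indicator of $[-\delta/4,T+\delta/4]$ with $k$ mollifiers of radius $\delta/(4k)$. This gives $0\le\chi\le1$, supported in $[-\delta/2,T+\delta/2]$ and equal to one on $[0,T]$, with $|\chi^{(j)}|\le(Ck)^j$ for $j\le k$. The Cauchy and Leibniz formulas give $|(\chi u)^{(k)}|\le e^{C_0L}(C_1k)^k$.

Extend $\chi u$ with period $T+\delta$. Favard's inequality [17, Chapter 7] states that a periodic function $g$ is within $2\Omega^{-k}\|g^{(k)}\|_\infty$ of a trigonometric polynomial with angular frequencies in $[-\Omega,\Omega]$. With $\Omega=eC_1k$, we obtain such a polynomial $p$ within $2e^{-3L}$ of $\chi u$. The available frequencies do not depend on $w$, and there are $O(\Omega(T+\delta))=O(L^2/R)$ of them.

On $[0,T]$, the function $e^{-aRt}p(t)$ is within $2e^{-3L}$ of $w$. For $t>T$, both functions are at most $2e^{C_0L-k}\le2e^{-3L}$ in modulus. $\square$

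### 4.2 Upper bounds

We keep the slowly decaying terms of the expansion and replace the rest by eigenfunctions from Theorem 1.

**Step 1: the remainder.** For an integer $R\ge1$ define
$$h_R=h-\sum_{|\alpha'|<R}c_\alpha z^\alpha .$$
By (2), this function is continuous on $K$, and it vanishes on $I$. Let $a=\min_{j>d}\operatorname{Re}\mu_j$. We claim that, for some $\delta$ and $C_0$ independent of $x\in K$ and $R$, the function $h_R(S_tx)$ extends holomorphically to $H_\delta$ with
$$|h_R(S_tx)|\le e^{C_0R-aR\operatorname{Re}t}.\tag{9}$$

By compactness, solutions starting in $K$ exist for complex $|t|<2\delta$ and stay where $h$ is holomorphic and bounded. Forward invariance then extends $h(S_tx)$ to $H_\delta$, with a uniform bound.

On $H_\delta$ we have $|e^{-\alpha\cdot\mu t}|\le e^{-a|\alpha'|\operatorname{Re}t+C\delta|\alpha|}$. For small $\delta$, (2) therefore gives
$$y_k(t):=\sum_{|\alpha'|=k}c_\alpha z(x)^\alpha e^{-\alpha\cdot\mu t},\qquad|y_k(t)|\le C^{k+1}e^{-ak\operatorname{Re}t}.$$
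Fix a large $T_0$. For $\operatorname{Re}t\ge T_0$, the identity theorem gives $h_R(S_tx)=\sum_{k\ge R}y_k(t)$, and (9) follows by summing a geometric series. For $\operatorname{Re}t\le T_0$, the formula $h_R(S_tx)=h(S_tx)-\sum_{k<R}y_k(t)$ gives the bound $e^{CR}$. This implies (9) after enlarging $C_0$.

Every segment outside $I$ is the forward orbit of a point of $K$. So Theorem 1 converts approximation of all the functions $h_R(S_tx)$ on $[0,\infty)$ into approximation of $h_R$ on $K$. In particular, by Lemma 4, for $R\le L$ the function $h_R$ is within $2e^{-2L}$ of a sum of $O(L^2/R)$ eigenfunctions.

**Step 2: cycles and tori.** By (2), dropping the terms with $|\alpha|>C_2L$ from $h-h_R$ costs at most $\varepsilon/2$, if $C_2$ is large and $R\le L$. The remaining terms with a common value of $\alpha\cdot\mu$ add up to one eigenfunction.

For $d\ge2$ take $R=1$. The total count is $O(L^d+L^2)=O(L^d)$.

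For $d=1$ take $R=\lceil L^{1/\rho}\rceil$. The group generated by the $\mu_j$, modulo $\mathbb Z\mu_1$, is finitely generated of rank $\rho-1$. Hence the values $\alpha\cdot\mu$ with $|\alpha'|<R$ fall into $O(R^{\rho-1})$ classes. Each class contains $O(L)$ numbers of modulus $O(L)$. The total count is
$$O(LR^{\rho-1}+L^2/R)=O(L^{2-1/\rho}).$$

**Step 3: equilibria.** Fix $0<\eta<1$ and put $M=\lceil\eta L\rceil$. The function $h_M$ costs $O_\eta(L)$ eigenfunctions by Step 1. The terms with $|\alpha|<R$ have $O(R^\rho)$ distinct eigenvalues. If $\rho=1$, take $R=M$ to get $N(\varepsilon)=O(L)$.

If $\rho\ge2$, take $R=\lceil L^{1/\rho}\rceil$, so that these terms cost $O(L)$. It remains to approximate $h_R-h_M$. Along a trajectory this is a combination of exponentials $e^{-\sigma t}$ with
$$|\arg\sigma|\le\theta,\qquad aR\le|\sigma|\le CM .$$
By (2), the moduli of its coefficients sum to at most $e^{C_3M}$, with $C_3$ independent of $\eta$.

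Apply Lemma 3 with $P=(1+\eta)L+C_3M$. By (6), the error along each trajectory is $O_\eta(L^2)e^{C_3M-P}=o(\varepsilon)$. Theorem 1 with $\Lambda=-Z$ gives error $o(\varepsilon)$ on $K$, using at most
$$(1+\eta)\big(1+(C_3+1)\eta\big)\,\kappa\,(1-1/\rho)\,L\log L+O_\eta(L)$$
eigenfunctions. Letting $\eta\to0$ proves the upper bounds. $\square$

### 4.3 Lower bounds

Let $h$ be nondegenerate, and fix a predictor of dimension $N$ and accuracy $\varepsilon=e^{-L}$. All constants below are independent of the predictor.

Let $W$ be the space of bounded functions on $[0,\infty)$ of the form $v^\top e^{At}w$, $w\in\mathbb C^N$. It contains every predicted output. Its elements are combinations of functions $t^ke^{\lambda t}$, where $\lambda$ is an eigenvalue of $A$, $\operatorname{Re}\lambda\le0$, and $k$ is less than the algebraic multiplicity of $\lambda$. If $\operatorname{Re}\lambda=0$, only $k=0$ occurs. Let $Z$ list the numbers $1-\lambda$ for these eigenvalues, with multiplicity. It has at most $N$ entries.

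**Lemma 5.** *Let $d\le1$ and let $L$ be large. For every $\sigma\in\mathcal L$ with $|\sigma|\le L$, apart from the finitely many exceptions to (3),*
$$U_Z(\sigma+1)\ge L-C(1+|\sigma|)-C(1+\operatorname{Re}\sigma)\log L.\tag{10}$$

**Proof.** Let $\Delta$ be the uniform distance from $e^{-\sigma t}$ to $W$. Since $e^{-t}W\subset Y_Z$, formula (5) gives
$$\Delta\ge(1+\operatorname{Re}\sigma)^{-1/2}e^{-U_Z(\sigma+1)}.\tag{11}$$
By the Hahn–Banach theorem, there is a functional $\ell$ of norm at most one on the bounded continuous functions, vanishing on $W$, with $\ell(e^{-\sigma t})=\Delta$. The function
$$F(x)=\sum_\alpha c_\alpha\,\ell(e^{-\alpha\cdot\mu t})\,z(x)^\alpha$$
is holomorphic and bounded by $C$ on a fixed complex neighborhood of $I$. For real $x$ near $I$, it is the value of $\ell$ on $t\mapsto h(S_tx)$. Hence $|F(x)|\le\varepsilon$ there.

Write a complex point within $1/L$ of $I$ as $\xi+is_0u$, with $\xi$ real, $u$ a real unit vector and $0\le s_0\le1/L$. Apply the two-constants theorem to $s\mapsto F(\xi+su)$ on an upper half-disc of fixed radius. The circular arc has harmonic measure $O(1/L)$ at $is_0$. Thus $|F|\le C\varepsilon^{1-C/L}\le C\varepsilon$ at all these points.

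Cauchy's formula, with $|z_j|=1$ for $j\le d$ and $|z_j|=c/L$ for $j>d$, now gives
$$|c_\alpha|\,\Delta\le C\varepsilon\,(L/c)^{|\alpha'|}\qquad\text{whenever }\alpha\cdot\mu=\sigma .$$
Choose $\alpha$ as in (3). We have $|\alpha'|\le C\operatorname{Re}\sigma$ and, because $d\le1$, also $|\alpha|\le C|\sigma|$. Combining this with (11) proves (10). $\square$

**Step 1: tori.** Let $d\ge2$. If $c$ is small, there are at least $c'L^d$ indices with $\alpha'=0$ and $|\alpha|\le cL$ for which (3) gives $|c_\alpha|>\varepsilon$. Here we use that an imaginary element of $\mathcal L$ has only one representation.

Fix $x\in I$, multiply the prediction error by $e^{\alpha\cdot\mu t}$, and take its time average over $[0,\infty)$. Unless $-\alpha\cdot\mu$ is an eigenvalue of $A$, the result is $c_\alpha z(x)^\alpha$, whose modulus exceeds $\varepsilon$. So $A$ has at least $c'L^d$ distinct eigenvalues.

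**Step 2: a progression that avoids $Z$.** Let $d\le1$. We may assume $\rho\ge2$, since otherwise the claimed bound is trivial. Relabel so that $\mu_1,\dots,\mu_\rho$ are rationally independent. For $d=1$ we keep $\mu_1$ imaginary, and for $d=0$ we arrange $\arg\mu_1=\theta$.

Put $Q=\lceil L^{1/\rho}\rceil$ and consider the points
$$s_{k,\beta}=1+k\mu_1+\sum_{j=2}^\rho\beta_j\mu_j,\qquad1\le k\le L,\quad0\le\beta_j<Q .$$
By the Diophantine condition, they are more than $2L^{-\nu'}$ apart for some fixed $\nu'$. Call such a point *bad* if it or its conjugate is within $L^{-\nu'}$ of $Z$, and *good* otherwise. There are at most $2N$ bad points.

Hence some $\beta$ has at most $2N/Q^{\rho-1}$ bad values of $k$. Fix this $\beta$ and write $s_k=s_{k,\beta}$. By (4), for good $k$ and $\zeta\in Z$,
$$\mathcal G(s_k,\zeta)+\mathcal G(\bar s_k,\zeta)\le C\log L.\tag{12}$$

**Step 3: cycles.** Let $d=1$. The points $s_k$ lie on a line $\operatorname{Re}s=p\le CQ$, with spacing $|\mu_1|$. If $c_1$ is small, (10) gives $U_Z(s_k)\ge L/2$ for all $k\le c_1L$, with boundedly many exceptions.

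If $N\ge c_1LQ^{\rho-1}/8$, we are done. Otherwise at least $c_1L/2$ of these indices are good and not exceptional.

For fixed $\zeta$, the function $\mathcal G(p+iy,\zeta)$ decreases with $|y-\operatorname{Im}\zeta|$. Its integral over $y\in\mathbb R$ is $2\pi\min\{p,\operatorname{Re}\zeta\}$. Use (12) for the nearest good point on each side of $\operatorname{Im}\zeta$, and compare the other terms with the integral. This gives
$$\sum_{k\text{ good}}\mathcal G(s_k,\zeta)\le\frac{2\pi p}{|\mu_1|}+C\log L\le CQ .$$
Summing over $Z$ yields $c_1L^2/4\le CNQ$. In both cases $N\ge cL^{2-1/\rho}$.

**Step 4: equilibria.** Let $d=0$. We may assume $N\le\kappa L\log L$. Fix $0<\eta<(1-1/\rho)/2$, and let $\mathcal K$ be the set of good $k$ with $L^{1/\rho+\eta}\le k\le L^{1-\eta}$. There are only $O(L^{1/\rho}\log L)$ bad indices, so
$$\sum_{k\in\mathcal K}\frac1k=(1-1/\rho-2\eta)\log L+o(1).\tag{13}$$
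The $\mu_j$ are the negatives of the eigenvalues of a real matrix, so $\mathcal L$ is invariant under conjugation. By (10), both $U_Z(s_k)$ and $U_Z(\bar s_k)$ are at least $(1-o(1))L$ for $k\in\mathcal K$.

We claim that, uniformly in $\zeta\in Z$,
$$\sum_{k\in\mathcal K}\frac{\mathcal G(s_k,\zeta)}k\le(1+o(1))\int_0^\infty\mathcal G(u\mu_1,\zeta)\frac{du}u+o(1).\tag{14}$$
For $u\in[k,k+1]$ we have $|s_k-u\mu_1|\le CQ\le CL^{-\eta}k$.

Consider first the indices with $|s_k-\zeta|\le L^{-\eta/2}k$. They satisfy $k=(1+O(L^{-\eta/2}))|\zeta/\mu_1|$, so their reciprocals sum to $O(L^{-\eta/2})$. By (12), they contribute $o(1)$.

For any other index and $u\in[k,k+1]$,
$$\frac{\operatorname{Re}s_k}{|s_k-\zeta|^2}\le\big(1+O(L^{-\eta/2})\big)\frac{\operatorname{Re}(u\mu_1)}{|u\mu_1-\zeta|^2}.$$
Since $\log(1+\gamma y)\le\gamma\log(1+y)$ for $\gamma\ge1$ and $y\ge0$, it follows that $\mathcal G(s_k,\zeta)\le(1+o(1))\mathcal G(u\mu_1,\zeta)$. Integrating over $[k,k+1]$ and summing proves (14).

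The same bound holds for $\bar s_k$ and $\bar\mu_1$. Add the two bounds, use (7), and sum over $Z$:
$$2(1-o(1))L\sum_{k\in\mathcal K}\frac1k\le N\Big(\frac2\kappa+o(1)\Big).$$
By (13), $N\ge(\kappa-o(1))(1-1/\rho-2\eta)L\log L$. Letting $\eta\to0$ completes the proof of Theorem 2. $\square$

**Remark 3 (Truncated lattices are not optimal).** Let $d=0$, $\rho\ge2$ and $h$ be nondegenerate. Suppose that accuracy $\varepsilon$ is reached with the $N\asymp m^\rho$ eigenvalues $-\alpha\cdot\mu$, $|\alpha|\le m$, using any eigenfunctions. Choose a real $\sigma\in\mathcal L$ of order $L/\log^2L$. Lemma 5 gives $U_Z(\sigma+1)\ge L/2$. Either $m\ge c\sigma$, or (4) and symmetry bound each term of $U_Z(\sigma+1)$ by $Cm/\sigma$, so that $Nm\ge cL\sigma$. In both cases
$$N\ge L^{2\rho/(\rho+1)-o(1)}\ge L^{4/3-o(1)}.$$

## 5 Examples

### 5.1 Van der Pol oscillator

Every hyperbolic stable limit cycle of a planar analytic field satisfies Assumption 1, because its return map is a one-dimensional analytic contraction with nonzero derivative. Here $\rho=2$, and $\mu$ is Diophantine because $\mu_1$ and $\mu_2$ are independent over $\mathbb R$.

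For the unforced Van der Pol oscillator of [1], the state is therefore predicted to accuracy $\varepsilon$, for all time and on any compact subset of the basin, by $O(\log^{3/2}(1/\varepsilon))$ eigenfunctions. The order is optimal for nondegenerate observables. We have not proved that the state itself is nondegenerate.

### 5.2 Damped Duffing oscillator

If $f$ is $\mathcal C^1$ and $\operatorname{div}f<0$ on $K$, then $K^-$ has zero volume, since the backward flow maps it into itself and expands volume. By Corollary 1, the continuous eigenfunctions with eigenvalues $-1,-2,\dots$ then span a dense subspace of $L^p(K)$ for $1\le p<\infty$. This applies to the unforced Duffing oscillator of [1] on every compact set, including those that contain all three equilibria. It also applies to the Lorenz system.

### 5.3 A quadratic system

Consider
$$\dot x_1=-x_1,\qquad\dot x_2=-\sqrt2x_2,\qquad\dot x_3=x_3(-1+x_1+\sqrt2x_2),\qquad\dot x_4=x_4(-\sqrt2+x_1+\sqrt2x_2).$$
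The map $z=(x_1,x_2,x_3e^{x_1+x_2},x_4e^{x_1+x_2})$ linearizes this system, with $\mu=(1,\sqrt2,1,\sqrt2)$. The linear output
$$h=x_3+x_4=(z_3+z_4)e^{-z_1-z_2}$$
is nondegenerate, since each nonzero $j+k\sqrt2\in\mathcal L$ occurs with a coefficient of modulus at least $1/(j!\,k!)$. On every compact forward-invariant neighborhood of the origin,
$$N(\varepsilon)\sim N_{\rm lin}(\varepsilon)\sim\frac1{\pi^2}\log\frac1\varepsilon\,\log\log\frac1\varepsilon ,$$
although four eigenfunctions recover the state exactly through a nonlinear map.

## 6 Conclusion

On any compact set, approximation by eigenfunctions that vanish on the maximal invariant subset reduces exactly to fitting exponentials along single trajectories. For analytically linearizable attractors, this reduction gives the optimal number of eigenfunctions for nondegenerate observables and Diophantine exponents. In that setting, general linear predictors gain nothing in order over predictors built from exact eigenfunctions.

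The counts are asymptotic. The eigenfunctions we construct are only shown to be continuous, and we do not estimate the conditioning of their sums or the cost of learning them. Optimal counts for non-linearizable attractors and for domains containing saddles remain open.
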